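\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bl}{\bm{\lambda}}

\begin{document}
\title{Age of Information in Blind Multiple Sensing: Poisson Sampling versus Optimal Control in Networks of Exponential Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Models of multiple sensing usually let the sensors sample blindly, at independent Poisson times. We determine how much freshness this can cost. A single source is sensed at several nodes of a finite network of exponential servers. The topology and the rates are arbitrary, and transmissions may also suffer i.i.d.\ latencies and losses with any distribution. The benchmark is any causal controller that observes the whole network and chooses all sampling times and all packets in service, subject to long-run sampling rates. We prove that Poisson sampling at $c$ times these rates, with freshest-first service, has an average age of at most $1/\beta(c)$ times that of the controller, where
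\[
\beta(c)=\inf_{x>0}\,(1+cx)\bigl(1-x\ln(1+1/x)\bigr).
\]
For every $c>0$ this is the best possible constant, already for two parallel servers. The factor is $2$ at equal rates, about $1.116$ at doubled rates, and $1+e^{-c-1+o(1)}$ for large $c$. At equal rates, the sharp factor for the $p$-th moment of the age, $p\ge1$, is $\Gamma(p+2)$. For multiple sources that share parallel heterogeneous exponential servers, Poisson sampling with last-come-first-serve queues and a suitable split of each sensor's rate is within a sharp factor of $4$.
\end{abstract}

\section{Introduction}
A monitor that tracks a physical quantity often hears about it from several sensors, over paths of different speeds. The quality of its knowledge is measured by the age of information (AoI) \cite{kaul}, which is the time since its freshest update was generated.

Javani, Zorgui and Wang \cite{jzw,jzw2} studied this situation under the name of multiple sensing. Their sensors sample at independent Poisson times, and each feeds an exponential server with a preemptive last-come-first-serve (LCFS) queue. The design needs no acknowledgments, no common clock and no cooperation. It may also be wasteful. A controller could stagger the sensors, keep one quiet while a fresh packet is on its way, and save a scarce sensor for the moments when the others have been unlucky. The formulas of \cite{jzw,jzw2} do not say how much such a controller would gain. In this paper we find the largest possible gain, for parallel servers and for every other topology.

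Much is known about the age under Poisson sampling. Multiple sources were treated in \cite{yk}, and parallel servers in \cite{ypar}. A recursion over sets of nodes gives the average age in gossip networks \cite{ygossip}, and a representation by first passage percolation appears in \cite{mm}. On the control side, Bedewy, Sun and Shroff \cite{bss} showed that serving the freshest packet preemptively is optimal in multihop networks of exponential servers when the generation times are given. The choice of these times has been optimized for one server, without preemption in \cite{sun} and with preemption in \cite{liu}.

The closest approximation guarantees concern a single channel. A randomized scheduler is within a factor $2$ of optimal in a slotted broadcast network \cite{kadota}. Saurav and Vaze \cite{sv} obtained ratios that depend on the variability of exogenous arrivals, for sources sharing one server. Independent and coordinated randomized access to a multipacket reception channel are compared in \cite{ep}. We know of no earlier constant-factor guarantee for joint sampling and scheduling in networks of arbitrary topology, and of no exact trade-off between sampling rate and control.

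Our results are the following. Let $V(\bl)$ be the average age under Poisson sensing with rate vector $\bl$.
\begin{itemize}
\item For a single source and any network of exponential servers, every causal policy with sampling rates at most $\bl$ has an age that is stochastically at least uniform on $[0,V(\bl)]$. Poisson sensing is therefore within a factor $2$ of optimal in the mean (Theorem~\ref{th:dist}).
\item In the same setting, every such policy has average age at least $\beta(c)V(c\bl)$, and $\beta(c)$ is the best constant for each $c>0$ (Theorem~\ref{th:main}). Thus sampling about $\ln(1/\epsilon)$ times faster replaces all feedback and coordination up to a factor $1+\epsilon$, whatever the size of the network.
\item For multiple sources and the parallel LCFS network of \cite{jzw}, with arbitrary heterogeneous rates, the sharp factor is $4$ when each sensor's total rate is kept and may be split freely among the sources (Theorem~\ref{th:multi}).
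\end{itemize}
The first two results turn every formula for the single-source Poisson age in such a network into a converse for all causal policies.

Our proofs look backward from the time at which the age is measured, as in \cite{ygossip,mm}. The new step is to charge each sample of the controller a price that depends only on what happens after the sample is taken. Feedback cannot influence that price. The threshold rule in Theorem~\ref{th:dist} is in the spirit of prophet inequalities \cite{sc}, and the comparison at increased rates follows the idea of resource augmentation \cite{kp}.

The rest of the paper has four parts. Section~\ref{sec:model} gives the model and two lemmas. Section~\ref{sec:single} treats a single source in an arbitrary network, and Section~\ref{sec:multi} treats multiple sources with parallel servers. Section~\ref{sec:conc} concludes.

\section{System Model and Preliminaries}\label{sec:model}
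Notation: vectors of rates are in boldface, $[n]=\{1,\dots,n\}$, and $x^+=\max(x,0)$. Inequalities between vectors hold coordinatewise.

The network has finitely many nodes and servers. Nodes $1,\dots,n$ are \emph{sensors}, which can sample the source. The \emph{monitor} is any fixed node, possibly a sensor. Nodes may store and copy the updates that they hold. Each server $e$ is located at a node and has exponential service times of rate $\mu_e<\infty$. When it completes an update, a copy reaches each node $k$ after a latency $Z_{e,k}\in[0,\infty]$, where $\infty$ means that $k$ does not receive it. The vector $(Z_{e,k})_k$ has an arbitrary law and is drawn independently at each completion. This covers cycles, broadcast, erasures and propagation delays. The \emph{parallel network} of \cite{jzw} has one server at each sensor, which delivers to the monitor with zero latency.

Since service is memoryless, we give each server an independent Poisson process of \emph{epochs} of rate $\mu_e$, marked with the latency vectors. At an epoch the server transmits the update in service, if there is one. This must be an update that its node held strictly before the epoch.

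A \emph{policy} $\pi$ chooses the sampling times and the update in service at every server. The only restriction is causality. There is a filtration $(\mathcal F_t)$ that contains the marked epochs up to time $t$, the epochs after $t$ are independent of $\mathcal F_t$, and the sampling times are stopping times. The policy may thus know the entire past, including the latencies of packets in flight. It has \emph{rates at most} $\bl$ if
\[
\limsup_{H\to\infty}\E[N_j(H)]/H\le\lambda_j<\infty,\qquad j\in[n],
\]
where $N_j(H)$ counts the samples of sensor $j$ in $[0,H]$.

Let $\Delta(t)$ be the age at the monitor. All nodes start with an update generated at time $0$. The average age is
\[
\Delta^\pi=\limsup_{H\to\infty}\frac1H\int_0^H\E[\Delta(t)]\,dt,
\]
and averages of functions of the age are defined in the same way.

Under \emph{Poisson sensing} with rates $\bl$, the sensors sample at independent Poisson times. Every server always serves the freshest update at its node, preempting any older one. In the parallel network this is LCFS with the fake updates of \cite{ypar,jzw}. We write $V(\bl)$ for the average age and $\Lambda=\sum_j\lambda_j$.

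We assume that some sensor with $\lambda_j>0$ can reach the monitor. Then $V(c\bl)<\infty$ for all $c>0$, because disjoint time windows of a suitable length give independent chances of a fresh delivery. If only sensors of rate zero can reach the monitor, our bounds follow by adding $\epsilon$ to every rate and letting $\epsilon\downarrow0$.

\medskip
We now look backward from a time $t$, extending the epochs to negative times. A \emph{chain} is a sequence of epochs that can carry an update from node to node, each epoch occurring strictly after the arrival caused by the previous one. Let $A_t(g)$ be the set of sensors from which some chain that starts after $t-g$ reaches the monitor by time $t$. If the monitor is a sensor, it always belongs to this set. A sample taken by sensor $j$ at time $t-g$ is \emph{useful at $t$} if $j\in A_t(g)$. Under any policy, if $\Delta(t)<t$, then the sample held by the monitor is useful at $t$. Under Poisson sensing, the monitor holds the latest useful sample.

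The law of $A_t(\cdot)$ does not depend on $t$, so we often drop the subscript. Let $\mathcal G_g$ be generated by the marked epochs in $(t-g,t]$, and put
\[
a(g)=\sum_{j\in A(g)}\lambda_j .
\]
This process is nondecreasing and adapted to $(\mathcal G_g)$. Given the epochs, the useful Poisson samples form a Poisson process of intensity $a(g)$. Hence the stationary Poisson age $\Delta^\circ$ satisfies
\begin{equation}\label{eq:V}
P[\Delta^\circ>g]=\E\,e^{-\int_0^ga},\qquad
V(\bl)=\E\int_0^\infty e^{-\int_0^ga}\,dg .
\end{equation}

The first lemma is the only place in the single-source bounds where the rates and the causality of the policy are used.

\begin{lemma}\label{lem:charge}
Let $w(g)\ge0$ be a bounded, jointly measurable process that is adapted to $(\mathcal G_g)$ and vanishes for $g\ge g^*$, a constant. Let $w_t$ be the same functional of the epochs seen backward from $t$. Let $C(t)$ be the sum of $w_t(t-x)$ over the samples that are useful at $t$, where $x$ is the sampling time. For every policy with rates at most $\bl$,
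\[
\limsup_{H\to\infty}\frac1H\int_{g^*}^H\E[C(t)]\,dt\le\E\int_0^\infty a(g)w(g)\,dg .
\]
\end{lemma}
\begin{proof}
A sample taken by sensor $j$ at time $x\le H$ contributes at most
\[
\int_0^{g^*}\mathbf 1\{j\in A_{x+g}(g)\}\,w_{x+g}(g)\,dg
\]
to $\int_{g^*}^H C(t)\,dt$. This quantity depends only on the epochs after $x$. By the strong Markov property, its conditional mean given $\mathcal F_x$ is $\E\int_0^{g^*}\mathbf 1\{j\in A(g)\}w(g)\,dg$. Sum over the samples, and use $\E[N_j(H)]\le(\lambda_j+o(1))H$.
\end{proof}

Fix $c>0$ and define
\[
v(g)=\E\Bigl[\int_g^\infty e^{-c\int_g^sa}\,ds\Bigm|\mathcal G_g\Bigr].
\]
Under Poisson sensing with rates $c\bl$, this is the expected time that we must look back beyond $t-g$ to find a useful sample. In particular, $v(0)=V(c\bl)$. For a step $\delta>0$ we write $g_k=k\delta$, $a_k=a(g_k)$, $v_k=v(g_k)$ and $\E_k=\E[\,\cdot\,|\mathcal G_{g_k}]$.

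\begin{lemma}\label{lem:v}
The process $v$ is nonincreasing, $v(g)\ge1/(c\Lambda)$, and $c\,a(g)v(g)\le1$. Moreover,
\begin{equation}\label{eq:step}
\E_k[v_{k+1}]\ge v_k-\delta(1-ca_kv_k)-c\Lambda\delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $g<g'$, and fix the epochs in $(t-g',t]$. Let $\eta$ be an independent configuration of marked epochs and Poisson samples on $(-\infty,0]$. To compute $v(g)$, we place $\eta$ so that it ends at $t-g$, keep the fixed epochs after $t-g$, and average over $\eta$. To compute $v(g')$, we place the same $\eta$ so that it ends at $t-g'$.

A chain in the first placement uses some epochs of $\eta$ and then some epochs in $(t-g,t]$. It remains a chain in the second placement, because its first part has only been moved earlier. So every sample of $\eta$ that is useful in the first placement is useful in the second. This gives $v(g')\le v(g)$.

The two bounds on $v$ follow from $a(g)\le a(s)\le\Lambda$ for $s\ge g$. Finally, splitting the integral at $g_{k+1}$ gives
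\[
v_k\le\delta+e^{-ca_k\delta}\,\E_k[v_{k+1}]\le\delta+\frac{\E_k[v_{k+1}]}{1+ca_k\delta}.
\]
Thus $\E_k[v_{k+1}]\ge(1+ca_k\delta)(v_k-\delta)$, which implies \eqref{eq:step}.
\end{proof}

\section{AoI in Arbitrary Networks for a Single Source}\label{sec:single}
\subsection{Equal Sampling Rates}
We first compare the two systems at the same rates. The comparison holds at the level of distributions.

\begin{theorem}\label{th:dist}
Consider a single source and any network of Section~\ref{sec:model}, and let $V=V(\bl)$. Every policy with rates at most $\bl$ satisfies
\begin{equation}\label{eq:unif}
\limsup_{H\to\infty}\frac1H\int_0^HP[\Delta(t)<\tau]\,dt\le\frac{\tau}{V},\qquad\tau>0,
\end{equation}
while Poisson sensing satisfies
\begin{equation}\label{eq:exp}
\E(\Delta^\circ-\tau)^+\le Ve^{-\tau/V},\qquad\tau\ge0 .
\end{equation}
Consequently, for every $p\ge1$, the moment $\E(\Delta^\circ)^p$ is at most $\Gamma(p+2)$ times the average of $\Delta(t)^p$ under the policy. In particular, $V\le2\Delta^\pi$. These constants are best possible.
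\end{theorem}
\begin{proof}
Take $c=1$, $\tau<V$, an integer $K$, and $\delta=\tau/K$. Put
\[
u_k=\tau-g_k,\qquad W_k=\min(1,u_k/v_k),\qquad 0\le k\le K .
\]
Let $\kappa$ be the first $k$ with $u_k\ge v_k$, or $K$ if there is none. Then $W_\kappa=\mathbf 1\{\kappa<K\}$.

For $0<v'\le v$ and $u\ge0$ we have
\[
\min(1,u/v')\le\frac uv+\frac{v-v'}{v}.
\]
Indeed, if $u\le v'$, then $u/v'-u/v=(u/v')(v-v')/v$. If $u>v'$, the right side exceeds $1$. Hence, on $\{k<\kappa\}$,
\[
W_{k+1}\le W_k+\frac{v_k-v_{k+1}-\delta}{v_k}.
\]
By \eqref{eq:step} and $v_k\ge1/\Lambda$, it follows that
\[
\E_k[W_{k+1}]\le W_k-\delta a_k+\Lambda^2\delta^2
\]
on this event. We sum over $k<\kappa$. Since $a$ is nondecreasing and bounded by $\Lambda$, we have $\int_0^{g_\kappa}a\le\sum_{k<\kappa}\delta a_k+\Lambda\delta$. Therefore
\begin{equation}\label{eq:stop}
P[\kappa<K]+\E\int_0^{g_\kappa}a(g)\,dg\le\frac\tau V+(\Lambda^2\tau+\Lambda)\delta .
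\end{equation}

Now let $t\ge\tau$ and suppose that $\Delta(t)<\tau$. Then either $\kappa<K$, or some sample that is useful at $t$ was taken less than $g_\kappa=\tau$ before $t$. Apply Lemma~\ref{lem:charge} with $w(g)=\mathbf 1\{g<g_\kappa\}$. It shows that the left side of \eqref{eq:unif} is at most the left side of \eqref{eq:stop}. Letting $K\to\infty$ proves \eqref{eq:unif}, which is trivial for $\tau\ge V$.

For \eqref{eq:exp}, let $q(\tau)=\E(\Delta^\circ-\tau)^+$. By \eqref{eq:V} and Lemma~\ref{lem:v},
\[
q(\tau)=\E\bigl[e^{-\int_0^\tau a}\,v(\tau)\bigr]\le V\,P[\Delta^\circ>\tau]=-Vq'(\tau).
\]
Since $q(0)=V$, this gives \eqref{eq:exp}. This last step is the classical passage from the NBUE property to the HNBUE property \cite{klefsjo}.

By \eqref{eq:exp}, $\E\phi(\Delta^\circ)$ is at most the corresponding value for an exponential variable of mean $V$, for every nondecreasing convex $\phi$. Thus $\E(\Delta^\circ)^p\le\Gamma(p+1)V^p$. By \eqref{eq:unif} and Fatou's lemma, the average of $\Delta(t)^p$ is at least $V^p/(p+1)$. Both bounds are attained when the monitor is the only sensor and the policy samples periodically.
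\end{proof}

No other independent stationary sampling scheme has a better guarantee than $2$. Take $n$ parallel servers of rate $\mu$, and independent stationary sampling processes of rate $\lambda$ each. A window of length $g\le1/\lambda$ contains no sample with probability at least $(1-\lambda g)^n$. So the average age is at least $1/((n+1)\lambda)$. Evenly staggered periodic sensors approach $1/(2n\lambda)$ as $\mu\to\infty$, and the ratio $2n/(n+1)$ tends to $2$.

\subsection{Trading Sampling Rate for Control}
We next allow the Poisson sensors to use the rates $c\bl$, while the controller still has $\bl$. Define
\begin{equation}\label{eq:beta}
\begin{gathered}
b_c(x)=(1+cx)\Bigl(1-x\ln\bigl(1+\tfrac1x\bigr)\Bigr),\\
\beta(c)=\inf_{x>0}b_c(x).
\end{gathered}
\end{equation}
Our main result identifies $\beta(c)$ as the exact trade-off.

\begin{theorem}\label{th:main}
Consider a single source and any network of Section~\ref{sec:model}. For every $c>0$ and every policy $\pi$ with rates at most $\bl$,
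\begin{equation}\label{eq:main}
\Delta^\pi\ge\beta(c)\,V(c\bl).
\end{equation}
For each $c$, the constant cannot be increased, even among parallel networks with two servers. Furthermore, $\beta(c)=c/2$ for $c\le3/2$, and $1-\beta(c)=e^{-c-1+o(1)}$ as $c\to\infty$.
\end{theorem}

The proof uses a deterministic potential function, which we construct first. Write $V=V(c\bl)$ and consider the compact set
\[
\Xi=\{(h,a):\ 1/V\le h\le c\Lambda,\ 0\le ca\le h\}.
\]
By Lemma~\ref{lem:v}, the pair $(1/v(g),a(g))$ stays in $\Xi$ and is nondecreasing in $g$. For $\xi=(h,a)\in\Xi$, put
\[
R_\xi(u,y)=h(1-au)-(h-ca)y .
\]

\begin{lemma}\label{lem:psi}
Let $0<\ell<\beta(c)$. There are Borel functions $\psi:\Xi\times[0,\infty)\to[0,\ell]$ and $\Theta:\Xi\to(0,\infty)$ with the following properties.
\begin{enumerate}
\item $\psi(\xi,u)$ is nondecreasing in $\xi$ and in $u$. Also $\psi(\xi,0)=0$, and $\psi(\xi,u)=\ell$ for $u\ge\Theta(\xi)$.
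\item For $0\le u'\le u\le\Theta(\xi)$,
\[
\psi(\xi,u)-\psi(\xi,u')\le\int_{u'}^uR_\xi\bigl(s,\psi(\xi,s)\bigr)\,ds .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f_\xi$ solve $f'(u)=R_\xi(u,f(u))$ with $f(0)=0$, and put $\mu=h-ca\ge0$. Then
\[
f_\xi'(0)=h,\qquad f_\xi''(u)=-h(\mu+a)e^{-\mu u}<0 .
\]
If $a,\mu>0$, the maximum of $f_\xi$ is at $\theta=\mu^{-1}\ln(1+\mu/a)$, and it equals $h(1-a\theta)/\mu=b_c(a/\mu)$. If $a=0$, the supremum is $1=b_c(0+)$. If $\mu=0$, it is $c/2=b_c(\infty)$. In all cases $\sup f_\xi\ge\beta(c)>\ell$. Define
\begin{align*}
\bar f_\xi(u)&=\min\bigl(\ell,\ \max_{s\le u}f_\xi(s)\bigr),\\
\psi(\xi,u)&=\min_{\xi'\in\Xi,\ \xi'\ge\xi}\bar f_{\xi'}(u),\\
\Theta(\xi)&=\min\{u:\psi(\xi,u)=\ell\}.
\end{align*}
The function $\bar f$ is jointly continuous and $\Xi$ is compact. So the minima exist, $\Theta$ is finite, and $\psi$ and $\Theta$ are Borel. Property 1 is immediate.

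The function $\psi(\xi,\cdot)$ is Lipschitz with constant $c\Lambda$. It therefore suffices to bound its derivative at a point $s\in(0,\Theta(\xi))$ where the derivative exists. Let $y=\psi(\xi,s)<\ell$, let $\xi'=(h',a')$ be a minimizer, and write $f=f_{\xi'}$. Then $f(s)=y$, and $f$ is strictly increasing on an interval that extends beyond $[0,s]$. The function $f$ touches $\psi(\xi,\cdot)$ from above at $s$, so the derivative is $R_{\xi'}(s,y)$. It remains to show that
\begin{equation}\label{eq:R}
R_{\xi'}(s,y)\le R_\xi(s,y).
\end{equation}

We have the scaling relation $f_{\rho\xi'}(u)=f(\rho u)$. If both $h'>h$ and $a'>a$, then $\rho\xi'\ge\xi$ for some $\rho<1$. This point lies in $\Xi$ and gives the smaller value $f(\rho s)<y$, which is impossible. Hence $h'=h$ or $a'=a$. Let
\[
D(r)=R_{\xi'}(r,f(r))-R_\xi(r,f(r)),
\]
and suppose that \eqref{eq:R} fails, so that $D(s)>0$.

{\bf Case I.} $h'=h$. Here $D(r)=(a'-a)(cf(r)-hr)$. By concavity, $f(r)/r$ is nonincreasing. So $D>0$ on $(0,s]$.

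{\bf Case II.} $a'=a$. Here $D(r)=(h'-h)(1-f(r)-ar)$, which is decreasing on $[0,s]$. Again $D>0$ on $(0,s]$.

In both cases, the equation
\[
(f-f_\xi)'=D-(h-ca)(f-f_\xi)
\]
gives $f_\xi<f$ on $(0,s]$. Then $\bar f_\xi(s)<y$, which contradicts the definition of $y$ as a minimum. This proves \eqref{eq:R}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{The value of $\beta$.} For $y\ge0$ we have $\ln(1+y)\le y(6+y)/(6+4y)$. Indeed, the two sides agree at $0$, and the derivative of their difference is $y^3/((1+y)(3+2y)^2)$. Taking $y=1/x$ gives
\begin{equation}\label{eq:pade}
b_c(x)\ge\frac{3(1+cx)}{4+6x}.
\end{equation}
For $c\le3/2$ the right side is at least $c/2=b_c(\infty)$, so $\beta(c)=c/2$. As $\beta$ is nondecreasing, it is positive for all $c$.

Now let $c\ge6$ and $L=\ln(1+1/x)$, so that
\[
1-b_c(x)=x\bigl[(1+cx)L-c\bigr].
\]
If this is positive, then \eqref{eq:pade} forces $cx<1/2$, and hence $L>2c/3$. Uniformly over such $x$, we have $(1+cx)L=\ln(1/x)+o(1)$ as $c\to\infty$. Maximizing $x[\ln(1/x)-c+o(1)]$ gives $e^{-c-1+o(1)}$, and $x=e^{-c-1}$ attains this order.

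\emph{The lower bound.} Fix $\ell\in(0,\beta(c))$ and $\delta>0$, and let $\xi_k=(1/v_k,a_k)$. Define
\begin{gather*}
u_0=\Theta(\xi_0),\qquad u_k^-=(u_k-\delta)^+,\\
u_{k+1}=\min\bigl(u_k^-,\Theta(\xi_{k+1})\bigr),
\end{gather*}
and put $u(g)=(u_k-(g-g_k))^+$ for $g\in[g_k,g_{k+1})$. The number $u_0$ is deterministic and does not depend on $\delta$. The process $u$ is adapted to $(\mathcal G_g)$. It decreases at least at unit speed until it reaches zero, at some time $\zeta\le u_0$.

We charge a useful sample of age $g$ the price $u(g)$. With $w=u$ in Lemma~\ref{lem:charge}, we claim that
\[
\Delta(t)\ge\zeta-C(t),\qquad t\ge u_0 .
\]
This is clear if $\Delta(t)\ge\zeta$. Otherwise the monitor holds a useful sample of age $g=\Delta(t)$, and its price is $u(g)\ge\zeta-g$. Lemma~\ref{lem:charge} now yields
\begin{equation}\label{eq:dual}
\Delta^\pi\ge\E\int_0^\zeta\bigl(1-a(g)u(g)\bigr)\,dg .
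\end{equation}
Let $K=\lceil u_0/\delta\rceil$ and $I_k=\int_{u_k^-}^{u_k}(1-a_ks)\,ds$. On the $k$-th step, $a(g)\le a_{k+1}$. Since $\sum_k(a_{k+1}-a_k)\le\Lambda$, inequality \eqref{eq:dual} implies
\begin{equation}\label{eq:I}
\Delta^\pi\ge\E\sum_{k<K}I_k-u_0\Lambda\delta .
\end{equation}

Put $\psi_k=\psi(\xi_k,u_k)$ and $\psi_k^-=\psi(\xi_k,u_k^-)$. Both are $\mathcal G_{g_k}$-measurable. By property 1,
\[
\psi_{k+1}=\psi(\xi_{k+1},u_k^-)\ge\psi_k^- .
\]
Together with \eqref{eq:step} and $\ell<1$, this gives
\begin{equation}\label{eq:one}
\E_k[v_{k+1}\psi_{k+1}]\ge\psi_k^-\bigl(v_k-\delta(1-ca_kv_k)\bigr)-c\Lambda\delta^2 .
\end{equation}
Next, observe that
\[
v_kR_{\xi_k}(s,y)=1-a_ks-(1-ca_kv_k)y .
\]
Also $\int_{u_k^-}^{u_k}\psi(\xi_k,s)\,ds\ge\delta\psi_k^-$. This follows from monotonicity if $u_k\ge\delta$, and from $\psi_k^-=0$ otherwise. Since $u_k\le\Theta(\xi_k)$ and $ca_kv_k\le1$, property 2 gives
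\begin{equation}\label{eq:two}
v_k(\psi_k-\psi_k^-)\le I_k-\delta(1-ca_kv_k)\psi_k^- .
\end{equation}
Combining \eqref{eq:one} and \eqref{eq:two}, we get
\[
v_k\psi_k\le I_k+\E_k[v_{k+1}\psi_{k+1}]+c\Lambda\delta^2 .
\]
We take expectations and sum over $k<K$. As $v_0\psi_0=\ell V$ and $\psi_K=0$, inequality \eqref{eq:I} becomes
\[
\Delta^\pi\ge\ell V-u_0\Lambda\delta-c\Lambda K\delta^2 .
\]
Letting $\delta\downarrow0$ and then $\ell\uparrow\beta(c)$ proves \eqref{eq:main}.

\emph{Sharpness.} Fix $x>0$. Take two parallel servers with service rates $1$ and $\mu_2$, and let $\bl=(1/\epsilon,x)$. Under Poisson sensing, the age exceeds $g$ whenever the last $g$ time units contain no epoch of server 1 and no sample of sensor 2. Hence $V(c\bl)\ge1/(1+cx)$.

The controller serves freshest first and lets sensor 1 sample with period $\epsilon$. It keeps a timer $Y$, which is reset at every epoch of server 1. When $Y$ reaches $\theta=\ln(1+1/x)$, sensor 2 samples and $Y$ is also reset. The times between resets are i.i.d.\ unit exponentials truncated at $\theta$. So sensor 2 has rate $e^{-\theta}/(1-e^{-\theta})=x$, and the time average of $Y$ is $1-x\theta$.

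We have $\Delta\le Y+\epsilon$, except while a sample of sensor 2 awaits delivery. The exception covers a fraction of time at most $x/\mu_2$. At all times $\Delta\le B+\epsilon$, where $B$ is the time since the last epoch of server 1, and $\E B^2\le2$. By the Cauchy--Schwarz inequality,
\[
\Delta^\pi\le1-x\theta+\epsilon+\sqrt{2x/\mu_2}.
\]
As $\epsilon\to0$ and $\mu_2\to\infty$, the upper limit of $\Delta^\pi/V(c\bl)$ is at most $b_c(x)$. Taking the infimum over $x$ completes the proof.
\end{proof}

Table~\ref{tab} lists the resulting factors. Tripling the sampling rates brings blind sensors within $3\%$ of every controller that runs at the original rates. The extremal network is a simple one. One sensor samples often but has a slow server, and the other has a fast server but few samples.

\begin{table}
\centering
\begin{tabular}{c|ccccc}
$c$ & $1$ & $3/2$ & $2$ & $3$ & $4$\\ \hline
$1/\beta(c)$ & $2$ & $4/3$ & $1.116$ & $1.027$ & $1.008$
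\end{tabular}
\caption{Worst-case ratio $V(c\bl)/\Delta^\pi$. Decimals are rounded.}
\label{tab}
\end{table}

\subsection{Optimal Sampling Rates}
Poisson sensing does not depend on which node is the monitor, so the bounds hold at all nodes at once. Let $V_o$ and $\Delta_o^\pi$ denote the average ages at node $o$.

\begin{corollary}\label{cor}
Give positive weights $\omega_o$ to a set of nodes that can be reached from the sensors, and let $J(\bl)=\sum_o\omega_oV_o(\bl)$. Let $\Omega$ be a compact convex set of rate vectors. Then $J$ is convex, and every policy with rates at most some vector of $\Omega$ satisfies
\[
\sum_o\omega_o\Delta_o^\pi\ge\beta(c)\min_{\bl\in\Omega}J(c\bl),\qquad c>0 .
\]
\end{corollary}
\begin{proof}
The exponent in \eqref{eq:V} is linear in $\bl$. So $J$ is convex, and it is lower semicontinuous by Fatou's lemma. Apply Theorem~\ref{th:main} at each node.
\end{proof}

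Thus a convex program in $n$ variables gives a blind policy within a factor $2$ of the optimal controller. If $J$ and $\Omega$ are invariant under a transitive group of permutations of the sensors, averaging shows that equal rates are optimal. In particular, for $n$ identical parallel servers and total rate $n\lambda$, the optimal average age lies between the closed form in \cite[Thm.~1]{jzw} and half of it. Similarly, in a vertex-transitive gossip network with fixed link rates and a fixed total injection rate, state-aware injection cannot reduce the mean age of the nodes by more than half.

The service process must be unpredictable for these results to hold. Suppose instead that server $j\in[n]$ transmits at the known times $j+n\mathbb Z$, and that each sensor has rate $1/n$. Sampling just before each transmission gives an age close to $1/2$. Poisson sensing has $\int_0^ga\le(g+1)^2/(2n)$, so its average age is at least of order $\sqrt n$.

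\section{Heterogeneous Parallel Network for Multiple Sources}\label{sec:multi}
Sources that do not compete for servers can be treated one at a time by Section~\ref{sec:single}. We now let $m$ sources share the servers of the parallel network, as in \cite{jzw}. Each sample concerns one source, and server $j$ serves one update at a time at rate $\mu_j$. Sensor $j$ has a budget $\lambda_j>0$ on its total sampling rate. Under \emph{Poisson LCFS}, it samples source $i$ at rate $\lambda_j^{(i)}$, and each new update preempts the one in service regardless of its source.

\begin{theorem}\label{th:multi}
Consider $m$ sources and $n$ parallel exponential servers with arbitrary rates. For every policy $\pi$ that meets the budgets, there are rates with $\sum_i\lambda_j^{(i)}=\lambda_j$ for which the average age of every source $i$ under Poisson LCFS is at most $4\Delta_i^\pi$. The constant $4$ is best possible.
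\end{theorem}
\begin{proof}
Choose a sequence of horizons along which the following expected rates converge. Let $\rho_{ij}$ be the rate of samples of source $i$ at sensor $j$, and let $r_{ij}$ be the rate of those samples that are delivered. Then
\[
r_{ij}\le\rho_{ij},\qquad\sum_i\rho_{ij}\le\lambda_j,\qquad\sum_ir_{ij}\le\min(\lambda_j,\mu_j).
\]

\emph{The controller.} By causality, a sample at sensor $j$ is delivered within time $s$ with probability at most $1-e^{-\mu_js}$. The rate of such samples is therefore at most
\[
d_{ij}(s)=\min\bigl(\rho_{ij}(1-e^{-\mu_js}),\ r_{ij}\bigr).
\]
A sample first delivered after a delay $s$ keeps the age below $\tau$ for at most $(\tau-s)^+$ time units. Along our horizons, the fraction of time with $\Delta_i(t)<\tau$ is thus asymptotically at most
\[
M_i(\tau)=\sum_j\int_0^\tau d_{ij}(s)\,ds .
\]
If $M_i\equiv0$, then $\Delta_i^\pi=\infty$. Otherwise, let $M_i(T_i)=1$. The function $M_i$ is convex, so Fatou's lemma gives
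\begin{equation}\label{eq:mlow}
\Delta_i^\pi\ge\int_0^{T_i}(1-M_i(\tau))\,d\tau\ge T_i/2 .
\end{equation}

\emph{The rates.} Fix a server and drop the index $j$. Put $k=1+\lambda/\mu$ and
\[
\nu_i=\frac{k\,r_i}{2}+\frac{\rho_i-r_i}{4}.
\]
These rates fit the budget, since
\[
\sum_i\nu_i\le\Bigl(\frac14+\frac{\lambda}{2\mu}\Bigr)\min(\lambda,\mu)+\frac\lambda4\le\lambda .
\]
Choose any $\lambda^{(i)}\ge\nu_i$ with sum $\lambda$.

Let $q(\tau)$ be the probability that this server delivers no update of source $i$ that is both generated and delivered in $[0,\tau]$. Let $p(\tau)$ be the probability that, in addition, an update of source $i$ generated in $[0,\tau]$ is in service at time $\tau$. Then
\begin{equation}\label{eq:pq}
q'=-\mu p,\qquad p'=\lambda^{(i)}q-k\mu p,
\end{equation}
with $q(0)=1$ and $p(0)=0$. Since $q$ is nonincreasing,
\[
p(\tau)=\lambda^{(i)}\!\int_0^\tau\! e^{-k\mu s}q(\tau-s)\,ds\ge\frac{\nu_i}{k\mu}(1-e^{-k\mu\tau})\,q(\tau).
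\]
We claim that
\begin{equation}\label{eq:haz}
\frac{\nu_i}{k}(1-e^{-k\mu\tau})\ge\frac12\,d_i(\tau/2).
\end{equation}
We may assume that $d_i(\tau/2)>0$. Put $z=d_i(\tau/2)/\rho_i$, so that $z\le r_i/\rho_i$ and $e^{-k\mu\tau}\le(1-z)^{2k}$. The inequality $1-(1-z)^{2k}\ge2kz(1-z)^{2k-1}$ rearranges to
\[
\frac{z}{1-(1-z)^{2k}}\le z+\frac{1-z}{2k}.
\]
The right side increases with $z$, and it equals $2\nu_i/(k\rho_i)$ at $z=r_i/\rho_i$. This proves \eqref{eq:haz}.

It follows that $-q'(\tau)/q(\tau)\ge d_i(\tau/2)/2$. The servers are independent, so the stationary age of source $i$ exceeds $\tau$ with probability at most $e^{-M_i(\tau/2)}$. Let $\gamma=M_i'(T_i)\ge1/T_i$. By convexity, $M_i(\tau)\ge(1+\gamma(\tau-T_i))^+$. The average age is therefore at most
\[
2\int_0^\infty e^{-M_i(\tau)}\,d\tau\le2\Bigl(T_i-\frac1\gamma+\frac1\gamma\Bigr)=2T_i .
\]
By \eqref{eq:mlow}, this is at most $4\Delta_i^\pi$.

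\emph{Sharpness.} Take one server with budget $\lambda=\mu$. Suppose that Poisson LCFS uses a total rate $\nu\le\mu$. Integrating \eqref{eq:pq} gives the average age $(\nu+\mu)/(\mu\lambda^{(i)})$, as in \cite{yk}. For some source this is at least $2m/\mu$. A controller can serve the sources in round robin and take a new sample at each delivery. Its sampling rate is $\mu$, and every source has average age $(m+3)/(2\mu)$. The ratio $4m/(m+3)$ tends to $4$.
\end{proof}

\section{Conclusion}\label{sec:conc}
We compared blind Poisson sensing with the best causal control of a multiple sensing network. For a single source and exponential servers, we found the exact worst-case ratio over all topologies and at every ratio of sampling rates. It equals $2$ at equal rates and approaches $1$ exponentially fast as the Poisson rates increase. For multiple sources and parallel exponential servers, the ratio at equal budgets is $4$. Our results do not cover sources that compete for servers along multihop routes, controllers that move service capacity between links, or non-exponential service times. The best blind policies in those settings remain to be determined.

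\begin{thebibliography}{16}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{jzw} A. Javani, M. Zorgui, and Z. Wang, ``Age of information in multiple sensing,'' arXiv:1902.01975, 2019.
\bibitem{jzw2} A. Javani, M. Zorgui, and Z. Wang, ``Age of information for multiple-source multiple-server networks,'' arXiv:2106.07247, 2021.
\bibitem{yk} R. D. Yates and S. K. Kaul, ``The age of information: Real-time status updating by multiple sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, 2019.
\bibitem{ypar} R. D. Yates, ``Status updates through networks of parallel servers,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{ygossip} R. D. Yates, ``The age of gossip in networks,'' in \emph{Proc. IEEE ISIT}, 2021.
\bibitem{mm} T. J. Maranzatto and M. Michelen, ``Age of gossip from connective properties via first passage percolation,'' preprint, 2024.
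\bibitem{bss} A. M. Bedewy, Y. Sun, and N. B. Shroff, ``The age of information in multihop networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~27, no.~3, 2019.
\bibitem{sun} Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, ``Update or wait: How to keep your data fresh,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~11, 2017.
\bibitem{liu} A. Li, Y. \.{I}nce, and E. Uysal, ``Taming the heavy tail: Age-optimal preemption,'' arXiv:2601.16624, 2026.
\bibitem{kadota} I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, ``Scheduling policies for minimizing age of information in broadcast wireless networks,'' \emph{IEEE/ACM Trans. Netw.}, vol.~26, no.~6, 2018.
\bibitem{sv} K. Saurav and R. Vaze, ``Scheduling to minimize age of information with multiple sources,'' arXiv:2204.02953, 2022.
\bibitem{ep} P. S. Elessawy and N. Pappas, ``Real-time reconstruction of Markov sources over MPR channels,'' arXiv:2608.27116, 2026.
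\bibitem{sc} E. Samuel-Cahn, ``Comparison of threshold stop rules and maximum for independent nonnegative random variables,'' \emph{Ann. Probab.}, vol.~12, no.~4, 1984.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs, ``Speed is as powerful as clairvoyance,'' \emph{J. ACM}, vol.~47, no.~4, 2000.
\bibitem{klefsjo} B. Klefsj\"o, ``The HNBUE and HNWUE classes of life distributions,'' \emph{Naval Res. Logist. Quart.}, vol.~29, no.~2, 1982.
\end{thebibliography}
\end{document}
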